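\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{THM}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}

\title{Score Matching Bounds the Wasserstein Distance:\\ A Proof by Taylor's Formula and Rejection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kwon, Fan and Lee showed that the Wasserstein distance between the data distribution and the output of a score-based model is controlled by the $L^2$ error of the learned score. Their argument rests on the differential calculus of optimal transport. The shortest alternative we know, a synchronous coupling, rests on the theory of reverse-time diffusions. We prove the same inequality, with the same constants, using neither theory. We drive two Euler chains with the same coin flips, and reject samples wherever a chain has more density than the Fokker--Planck solution it should follow. One Taylor expansion shows that rejections are rare, and one inner product bounds the distance between the surviving samples. The proof uses nothing beyond calculus and basic measure-theoretic probability.
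\end{abstract}

\section{Introduction}

A score-based generative model \cite{song2020score} turns data into noise by a diffusion, and produces samples by running the diffusion backward with a learned score in place of the true one. Training only makes the two scores close in mean square. It takes a theorem to conclude that the generated distribution $q_0$ is close to the data distribution $p_0$.

For the Kullback--Leibler divergence, such a theorem is due to Song et al.\ \cite{song2021maximum}. For the Wasserstein distance, it is the main result of Kwon, Fan and Lee \cite[Theorem 1]{KFL}. They differentiate $W_2(p_t,q_t)$ along two Fokker--Planck equations and control the diffusion terms through second derivatives of a Brenier potential.

The usual route to bounds of this kind is now to run the true and the learned reverse diffusions with one Brownian motion, which cancels in their difference \cite{TZ,TZtutorial,SSL}. That calculation takes a few lines. The work lies in the theorems needed before it can start: the two processes must exist on one probability space, and their marginals must be the given solutions $p_t$ and $q_t$. So we ask: \emph{can the noise be cancelled without constructing or identifying any diffusion?}

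It can, because the calculation does not need exact marginals. To bound the mean square score error at a sample, it is enough that the density of the sample be \emph{at most} $p_t$. Such an inequality can simply be enforced, by rejecting the excess. All that remains to be proved is the following.

\begin{center}
\fbox{An Euler chain can be kept below a Fokker--Planck solution by rejecting very few samples.}
\end{center}

The paper contains two results.
\begin{itemize}
\item (Theorem~\ref{thm:bd} \& Corollary~\ref{cor:loss}) We give a self-contained proof of the bound of \cite{KFL} at full strength. From optimal transport it takes only the definition of $W_2$. It involves no stochastic differential equation (SDE) and no existence or uniqueness theorem for partial differential equations (PDEs).
\item (Proposition~\ref{prop:rej}) We prove the boxed statement, which is the only auxiliary result we need.
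\end{itemize}

\textbf{Notations: } The operators $\nabla$, $\nabla\cdot$, $\Delta$, the Jacobian $D$ and the Hessian $D^2$ act on $x\in\R^d$. We write $\rho_t=\rho(\cdot,t)$ for $t\in[0,T]$, $\|\cdot\|$ for the Euclidean norm, $\mathrm{Id}$ for the identity matrix, and $z_+=\max(z,0)$. An integral with no indicated domain or measure is over $\R^d$ with respect to $dx$. Balls are closed and centered at the origin. A random vector $X$ \emph{has density $m$ on an event $A$} if $\P(A\cap\{X\in S\})=\int_S m$ for all Borel sets $S$. In that case $\int m=\P(A)$.

\section{Preliminaries and related works}

We recall the setting of \cite{KFL} and put its two equations in a common form.

\subsection{The forward process}
Given a drift $f:\R^d\times[0,T]\to\R^d$ and a noise level $g:[0,T]\to\R$, the densities $p_t$ of the noised data start from $p_0$ and solve
\begin{align}\label{eq:p}
\partial_t p+\nabla\cdot(pf)-\frac{g^2}{2}\Delta p=0 .
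\end{align}

\subsection{The reverse process as a PDE}
Given a learned score $s_\theta:\R^d\times[0,T]\to\R^d$, the model densities $q_t$ evolve backward from a prescribed $q_T$ according to
\begin{align}\label{eq:q}
\partial_t q+\nabla\cdot\big(q(f-g^2s_\theta)\big)+\frac{g^2}{2}\Delta q=0 .
\end{align}
Define the true and the learned reverse drifts by
\[
u:=g^2\nabla\log p-f,\qquad w:=g^2s_\theta-f .
\]
Since $\nabla\cdot(pu)=g^2\Delta p-\nabla\cdot(pf)$, both $(\rho,a)=(p,u)$ and $(\rho,a)=(q,w)$ satisfy
\begin{align}\label{eq:fp}
\partial_t\rho+\frac{g^2}{2}\Delta\rho-\nabla\cdot(\rho a)=0 .
\end{align}

\subsection{The objective function}
The score error at time $t$, and the score matching loss with weight $g^2$, are
\[
b(t):=\E_{p_t}\big[\|\nabla\log p_t(x)-s_\theta(x,t)\|^2\big],\qquad J_{SM}:=\frac12\int_0^T g(t)^2b(t)\,dt .
\]
They will be compared with the Wasserstein distance. Its square $W_2^2(\mu,\nu)$ is the infimum of $\int\|x-y\|^2d\gamma$ over all couplings $\gamma$ of $\mu$ and $\nu$.

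\subsection{Related works}

\paragraph{Optimal transport}
The proof in \cite{KFL} imports the formula for the derivative of $W_2^2$ along continuity equations \cite[Theorem 8.4.7]{AGS}, Brenier's theorem, and an inequality for the Laplacians of a convex potential and its conjugate \cite{BC,BGG}. Transport estimates for Fokker--Planck equations can also be derived from Kantorovich duality. One either solves the backward Kolmogorov equations and applies a maximum principle \cite{NPS,Manita}, or differentiates the optimal potentials twice \cite[Section 2]{Morange}.

\paragraph{Synchronous coupling}
The closest earlier arguments are the couplings of reverse SDEs by Tang and Zhao \cite{TZ}, \cite[Section 5.2]{TZtutorial}, and by Strasman, Surendran and Le Corff \cite[Appendix D]{SSL}. The latter work with a one-sided Lipschitz condition on the learned score. The exact reverse process in this method is supplied by the time-reversal theorem \cite{Anderson,HP}. It also serves as the reference process in analyses of discretized samplers such as \cite{GNZ}. Fournier and Perthame \cite{FP} express the coupling as a degenerate PDE on $\R^{2d}$, whose marginals they identify by uniqueness. The cancellation of common noise in our proof is taken from this classical method.

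\paragraph{Discretization and rejection}
Our other ingredients also have a history. Implicit Euler steps are a standard tool for one-sided Lipschitz drifts \cite{HMS}. Summing the one-step errors of a stable scheme is the argument of Lax and Richtmyer \cite{LR}, and rejection sampling goes back to von Neumann \cite{vN}. Removing excess mass from a transport plan and filling the deficit with a product measure is the rounding procedure of Altschuler, Weed and Rigollet \cite{AWR}. Proposition~\ref{prop:rej} can be seen as a weak, discrete substitute for the superposition principle \cite{Figalli,Trevisan}, which represents Fokker--Planck solutions by diffusions. Our contribution is to notice that this substitute suffices and has a very short proof. We have not seen it used in this way before.

\section{Approximation in the Wasserstein distance}

This section states the bound. Section~\ref{sec:ov} explains the method, and Appendix~\ref{sec:a} gives the complete proof.

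\subsection{Assumptions}
We keep the labels of \cite{KFL} and list only what we use. Their assumptions (A3)--(A5) are not needed.

\medskip\noindent\textbf{(A1)} $\|f(x,t)-f(y,t)\|\le L_f(t)\|x-y\|$ for all $x,y,t$.

\medskip\noindent\textbf{(A2)} $(s_\theta(x,t)-s_\theta(y,t))\cdot(x-y)\le L_s(t)\|x-y\|^2$ for all $x,y,t$, where $L_s(t)$ may be negative.

\medskip\noindent\textbf{(A6)} $\int_0^T\E_{p_t}[\|f\|^2]\,dt<\infty$ and $\int_0^T\E_{q_t}[\|w\|^2]\,dt<\infty$.

\medskip\noindent\textbf{(A7)} The functions $f$, $g$ and $s_\theta$ are of class $C^2$.

\medskip\noindent\textbf{(A8)} The solutions $p_t,q_t$ are positive $C^2$ probability densities of size $O(e^{-\|x\|^\kappa})$ for some $\kappa>0$, and the field $v[q]:=\frac{g^2}{2}\nabla\log q-w$ is $O(1+\|x\|)$.

\medskip
Solutions are understood in the classical sense: $\rho$, $\partial_t\rho$, $\nabla\rho$ and $D^2\rho$ are continuous on $\R^d\times[0,T]$. We take the constants in (A8) to be independent of $t$, although Remark~\ref{rem:unif} shows that this is unnecessary. As in \cite{KFL}, the function $L_f+g^2L_s$ is taken to be integrable, so that one can define
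\[
I(t):=\exp\left(\int_0^t\big(L_f(\tau)+g(\tau)^2L_s(\tau)\big)\,d\tau\right).
\]

\subsection{The main results}

\begin{THM}[{\cite[Theorem 1]{KFL}}]\label{thm:bd}
Let $p$ and $q$ solve \eqref{eq:p} and \eqref{eq:q}. Under the assumptions above,
\begin{align}\label{eq:bd}
W_2(p_0,q_0)\le\int_0^T g(t)^2I(t)\,b(t)^{1/2}\,dt+I(T)\,W_2(p_T,q_T).
\end{align}
\end{THM}

The bound in terms of the training loss is an immediate consequence.

\begin{cor}[{\cite[Corollary 1]{KFL}}]\label{cor:loss}
Under the same assumptions,
\[
W_2(p_0,q_0)\le\left(2J_{SM}\int_0^Tg(t)^2I(t)^2\,dt\right)^{1/2}+I(T)\,W_2(p_T,q_T).
\]
\end{cor}

\section{The main idea of the proofs}\label{sec:ov}

For an integer $N\ge1$, let $h=T/N$ and $t_k=kh$. Let $\xi_0,\dots,\xi_{N-1}$ be uniform on $\{-1,1\}^d$ and let $U_0,\dots,U_N$ be uniform on $[0,1]$, all independent. The $\xi_k$ are the noise, and the $U_k$ decide the rejections. We follow a solution of \eqref{eq:fp} from time $T$ down to time $0$ with the implicit Euler chain
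\begin{align}\label{eq:euler}
X_k-h\,a(X_k,t_k)=X_{k+1}+\sqrt h\,g(t_k)\,\xi_k,\qquad k=N-1,\dots,0 .
\end{align}
The implicit form helps twice. It gives the old point as a function of the new one, so the new density has an explicit formula. It also lets a one-sided Lipschitz bound act with no remainder term.

\begin{prop}\label{prop:rej}
Let $g$, $a$ and $Da$ be continuous. Let $\rho$ be a classical solution of \eqref{eq:fp} such that each $\rho_t$ is a probability density and
\begin{align}\label{eq:flux}
\int_0^T\!\!\int\|g^2\nabla\rho-\rho a\|\,dx\,dt<\infty .
\end{align}
For every $\delta>0$ there is a ball $B$ such that the following holds for all large $N$. If $X_N\sim\rho_T$ is independent of the family $(\xi_k,U_k)$, then there are random vectors $X_{N-1},\dots,X_0$ and an event $A$ with $\P(A)\ge1-\delta$ such that, for $0\le k<N$,
\begin{enumerate}
\item[(i)] on $A$, the point $X_k$ lies in $B$ and satisfies \eqref{eq:euler};
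\item[(ii)] the density of $X_k$ on $A$ is at most $\rho_{t_k}$.
\end{enumerate}
\end{prop}

We apply this to $(p,u)$ and to $(q,w)$ with the same $\xi_k$ and subtract the two recursions. By (i) the noise cancels, and by (ii) the mean square score error along the first chain is at most $b(t_k)$.

\section{Discussions}

\paragraph{What has become simpler}
Step 1 in the proof of Theorem~\ref{thm:bd} is the discrete form of the synchronous coupling calculation. A reader who takes the two reverse diffusions and their marginals for granted needs only that calculation, and we do not shorten it. The simplification is in what supports it. In continuous time one needs Brownian motion and It\^o's formula, a process with drift $u$ and marginals $p_t$, a solution of the learned SDE driven by the same noise, and a theorem identifying its law with the solution $q_t$ of \eqref{eq:q}. Neither $u$ nor $w$ is assumed globally Lipschitz, so the basic Lipschitz theory does not cover these steps. Proposition~\ref{prop:rej} replaces all of them, and its proof comes down to the two displays \eqref{eq:loss} and \eqref{eq:taylor}.

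\paragraph{Comparison with the analytic proofs}
We use no optimal plan, optimal map or dual potential. We also never differentiate $W_2$. Hence no question arises about the regularity of potentials or of the map $t\mapsto W_2(p_t,q_t)$. The PDE is used once, pointwise, in \eqref{eq:res}.

\section{Conclusion}
The Wasserstein bound of Kwon, Fan and Lee needs only upper bounds on the marginals of a coupling. Rejection provides those bounds by construction, and the Fokker--Planck equation says that it removes no mass to first order in the step size. Together these two facts give an elementary proof of the full theorem.

\begin{thebibliography}{99}

\bibitem{AWR} J.~Altschuler, J.~Weed, and P.~Rigollet. Near-linear time approximation algorithms for optimal transport via Sinkhorn iteration. \emph{NeurIPS}, 2017. arXiv:1705.09634.

\bibitem{AGS} L.~Ambrosio, N.~Gigli, and G.~Savar\'e. \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}. Second edition, Birkh\"auser, 2008.

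\bibitem{Anderson} B.~D.~O. Anderson. Reverse-time diffusion equation models. \emph{Stochastic Process. Appl.}, 12(3):313--326, 1982.

\bibitem{BC} F.~Bolley and J.~A. Carrillo. Nonlinear diffusion: geodesic convexity is equivalent to Wasserstein contraction. \emph{Comm. Partial Differential Equations}, 39(10):1860--1869, 2014.

\bibitem{BGG} F.~Bolley, I.~Gentil, and A.~Guillin. Convergence to equilibrium in Wasserstein distance for Fokker--Planck equations. \emph{J. Funct. Anal.}, 263(8):2430--2457, 2012.

\bibitem{Figalli} A.~Figalli. Existence and uniqueness of martingale solutions for SDEs with rough or degenerate coefficients. \emph{J. Funct. Anal.}, 254(1):109--153, 2008.

\bibitem{FP} N.~Fournier and B.~Perthame. Monge--Kantorovich distance for PDEs: the coupling method. arXiv:1903.11349, 2019.

\bibitem{GNZ} X.~Gao, H.~M. Nguyen, and L.~Zhu. Wasserstein convergence guarantees for a general class of score-based generative models. arXiv:2311.11003, 2023.

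\bibitem{HP} U.~G. Haussmann and E.~Pardoux. Time reversal of diffusions. \emph{Ann. Probab.}, 14(4):1188--1205, 1986.

\bibitem{HMS} D.~J. Higham, X.~Mao, and A.~M. Stuart. Strong convergence of Euler-type methods for nonlinear stochastic differential equations. \emph{SIAM J. Numer. Anal.}, 40(3):1041--1063, 2002.

\bibitem{KFL} D.~Kwon, Y.~Fan, and K.~Lee. Score-based generative modeling secretly minimizes the Wasserstein distance. \emph{NeurIPS}, 2022. arXiv:2212.06359.

\bibitem{LR} P.~D. Lax and R.~D. Richtmyer. Survey of the stability of linear finite difference equations. \emph{Comm. Pure Appl. Math.}, 9:267--293, 1956.

\bibitem{Manita} O.~Manita. Estimates for Kantorovich functionals between solutions to Fokker--Planck--Kolmogorov equations with dissipative drifts. arXiv:1507.04014, 2015.

\bibitem{Morange} M.~Morange. Quantitative sensitivity analysis for Fokker--Planck equation with respect to the Wasserstein distance. arXiv:2602.03174, 2026.

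\bibitem{NPS} L.~Natile, M.~A. Peletier, and G.~Savar\'e. Contraction of general transportation costs along solutions to Fokker--Planck equations with monotone drifts. arXiv:1002.0088, 2010.

\bibitem{song2021maximum} Y.~Song, C.~Durkan, I.~Murray, and S.~Ermon. Maximum likelihood training of score-based diffusion models. \emph{NeurIPS}, 2021.

\bibitem{song2020score} Y.~Song, J.~Sohl-Dickstein, D.~P. Kingma, A.~Kumar, S.~Ermon, and B.~Poole. Score-based generative modeling through stochastic differential equations. \emph{ICLR}, 2021.

\bibitem{SSL} S.~Strasman, S.~Surendran, and S.~Le~Corff. Non-asymptotic convergence of stochastic gradient descent in score-based generative models. arXiv:2607.04775, 2026.

\bibitem{TZ} W.~Tang and H.~Zhao. Contractive diffusion probabilistic models. arXiv:2401.13115, 2024.

\bibitem{TZtutorial} W.~Tang and H.~Zhao. Score-based diffusion models via stochastic differential equations: a technical tutorial. arXiv:2402.07487, 2024.

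\bibitem{Trevisan} D.~Trevisan. Well-posedness of multidimensional diffusion processes with weakly differentiable coefficients. \emph{Electron. J. Probab.}, 21, 2016.

\bibitem{vN} J.~von Neumann. Various techniques used in connection with random digits. \emph{National Bureau of Standards Applied Mathematics Series}, 12:36--38, 1951.

\end{thebibliography}

\appendix

\section{Proofs of Theorem~\ref{thm:bd} and Corollary~\ref{cor:loss}}\label{sec:a}

\subsection{Proofs}

\begin{proof}[Proof of Theorem~\ref{thm:bd}]
The drifts $u,w$ and their Jacobians are continuous. Condition \eqref{eq:flux} holds for $(p,u)$ and $(q,w)$ by (A6) and (A8), because
\[
g^2\nabla p-pu=pf,\qquad g^2\nabla q-qw=q\,(2v[q]+w).
\]
Fix $\delta>0$ and any coupling $\gamma$ of $p_T$ and $q_T$. For large $N$, draw $(X_N,Y_N)\sim\gamma$ independently of the family $(\xi_k,U_k)$. Proposition~\ref{prop:rej} gives a chain $X_k$ for $(p,u)$ and a chain $Y_k$ for $(q,w)$. Let $B$ be the larger of the two balls and $A$ the intersection of the two events, so that $\P(A)\ge1-2\delta$.

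\medskip\noindent\emph{Step 1: the surviving pairs.} The functions
\[
\ell(t):=\max_{x\in B,\ \|e\|=1}e\cdot Dw(x,t)e,\qquad
\varepsilon(t):=\Big(\int_B\|u-w\|^2p_t\Big)^{1/2}
\]
are continuous and do not depend on $N$. We have $\varepsilon\le g^2b^{1/2}$, and (A1)--(A2) give $\ell\le L_f+g^2L_s$. As $B$ is convex, $(w(x,t)-w(y,t))\cdot(x-y)\le\ell(t)\|x-y\|^2$ for $x,y\in B$. Take $N$ so large that $h\ell<1$ on $[0,T]$.

Put $Z_k=X_k-Y_k$. Subtracting the two recursions \eqref{eq:euler} gives, on $A$,
\[
Z_k-h\big(w(X_k,t_k)-w(Y_k,t_k)\big)=Z_{k+1}+h\,(u-w)(X_k,t_k).
\]
Taking the inner product with $Z_k$, we get
\[
\big(1-h\ell(t_k)\big)\|Z_k\|\le\|Z_{k+1}\|+h\,\|(u-w)(X_k,t_k)\| .
\]
Let $d_k:=\E[\|Z_k\|^2\mathbf 1_A]^{1/2}$. The triangle inequality in $L^2$, together with (i) and (ii), yields $(1-h\ell(t_k))\,d_k\le d_{k+1}+h\,\varepsilon(t_k)$. By iteration,
\[
d_0\le\sum_{k=0}^{N-1}h\,P_k\,\varepsilon(t_k)+P_{N-1}d_N,\qquad P_k:=\prod_{j=0}^k\big(1-h\ell(t_j)\big)^{-1}.
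\]
Since $\ell$ is continuous, $P_k=\exp(\int_0^{t_k}\ell\,dt)+o(1)\le I(t_k)+o(1)$ uniformly in $k$. The Riemann sums of the continuous function $I\varepsilon$ converge, so
\begin{align}\label{eq:d0}
\limsup_{N\to\infty}d_0\le\int_0^Tg^2I\,b^{1/2}\,dt+I(T)\Big(\int\|x-y\|^2d\gamma\Big)^{1/2}.
\end{align}

\noindent\emph{Step 2: the rejected mass.} Let $\pi:=\P(A\cap\{(X_0,Y_0)\in\cdot\,\})$. By (ii), its marginals are $p_0-\alpha$ and $q_0-\beta$, where $0\le\alpha\le p_0$ and $0\le\beta\le q_0$ both have mass $\eta:=1-\P(A)\le2\delta$. Hence $\pi+\eta^{-1}\alpha\otimes\beta$ is a coupling of $p_0$ and $q_0$ (omit the second term if $\eta=0$). It follows that
\[
W_2^2(p_0,q_0)\le d_0^2+2\int\|x\|^2(\alpha+\beta)\le d_0^2+8\sqrt\delta+2\int_{\|x\|^2>1/\sqrt\delta}\|x\|^2(p_0+q_0).
\]
The last two terms do not depend on $N$. They vanish as $\delta\to0$, since $p_0$ and $q_0$ have finite second moments. Let $N\to\infty$ using \eqref{eq:d0}, then let $\delta\to0$, and take the infimum over $\gamma$. This proves \eqref{eq:bd}.
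\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:loss}]
Apply the Cauchy--Schwarz inequality in \eqref{eq:bd} to the factors $gI$ and $g\,b^{1/2}$.
\end{proof}

\subsection{The rejection argument}

\begin{proof}[Proof of Proposition~\ref{prop:rej}]
\emph{Step 1: cut off.} Fix a smooth $\chi_1:\R^d\to[0,1]$ that equals $1$ for $\|x\|\le1$ and $0$ for $\|x\|\ge2$. Let $\chi(x)=\chi_1(x/R)$, let $B$ be the ball of radius $2R$, and put $\sigma=\chi\rho$. By \eqref{eq:fp} and the product rule,
\begin{align}\label{eq:res}
r:=\partial_t\sigma+\frac{g^2}{2}\Delta\sigma-\nabla\cdot(\sigma a)=(g^2\nabla\rho-\rho a)\cdot\nabla\chi+\frac{g^2}{2}\rho\,\Delta\chi .
\end{align}
Thus $\int_0^T\!\int|r|\,dx\,dt=O(1/R)$ by \eqref{eq:flux}. We fix $R$ so large that
\begin{align}\label{eq:R}
\int(1-\chi)\rho_T+\int_0^T\!\!\int|r|\,dx\,dt<\delta .
\end{align}
Next, multiply $a$ by a smooth compactly supported function of $x$ that equals $1$ on $B$. This changes neither $\sigma a$ nor assertion (i), and it makes $a$ and $Da$ bounded. For small $h$, the map $h\,a(\cdot,t_k)$ is then a contraction, so $x\mapsto x-h\,a(x,t_k)$ is a $C^1$ diffeomorphism of $\R^d$ with positive Jacobian determinant. Hence \eqref{eq:euler} defines $X_{N-1},\dots,X_0$.

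\medskip\noindent\emph{Step 2: reject the excess.} Suppose that $X_{k+1}$ has density $m$ on an event determined by $X_N$ and the variables $\xi_j,U_j$ with $j>k$. By \eqref{eq:euler} and a change of variables, the density of $X_k$ on that event is
\[
K_km(x):=\det\big(\mathrm{Id}-hDa(x,t_k)\big)\;\E\Big[m\big(x-h\,a(x,t_k)-\sqrt h\,g(t_k)\xi_k\big)\Big].
\]
The operator $K_k$ preserves order and total mass. Define
\begin{align*}
A_N&:=\{U_N<\chi(X_N)\}, & m_N&:=\sigma_T,\\
A_k&:=A_{k+1}\cap\big\{U_k\,K_km_{k+1}(X_k)<\sigma_{t_k}(X_k)\big\}, & m_k&:=\min(K_km_{k+1},\,\sigma_{t_k}).
\end{align*}
By downward induction, $X_k$ has density $m_k\le\sigma_{t_k}\le\rho_{t_k}$ on $A_k$. Also $\sigma_{t_k}(X_k)>0$ on $A_k$, so $X_k\in B$ there. Therefore $A:=A_0$ satisfies (i) and (ii). Because $m_{k+1}\le\sigma_{t_{k+1}}$, the density rejected at step $k$ is
\begin{align}\label{eq:loss}
K_km_{k+1}-m_k=(K_km_{k+1}-\sigma_{t_k})_+\le(K_k\sigma_{t_{k+1}}-\sigma_{t_k})_+ .
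\end{align}

\noindent\emph{Step 3: the excess is small.} The increment $z=-ha-\sqrt h\,g\,\xi_k$ in the definition of $K_k$ satisfies $\|z\|=O(\sqrt h)$, $\E z=-ha$ and $\E[zz^\top]=hg^2\,\mathrm{Id}+O(h^2)$. Taylor's formula gives
\begin{align}\label{eq:taylor}
K_k\sigma_{t_{k+1}}
&=\big(1-h\nabla\cdot a+O(h^2)\big)\Big(\sigma+h\,\partial_t\sigma-h\,a\cdot\nabla\sigma+\frac{hg^2}{2}\Delta\sigma+o(h)\Big)\nonumber\\
&=\sigma+h\,r+o(h),
\end{align}
with the right-hand sides evaluated at $(x,t_k)$. The error is uniform in $x$ and $k$, since $\partial_t\sigma$, $\nabla\sigma$ and $D^2\sigma$ are uniformly continuous. For $h\le1$ it vanishes outside a fixed ball, so it is also $o(h)$ in $L^1$. Integrating \eqref{eq:loss} therefore gives $\P(A_{k+1})-\P(A_k)\le h\int|r_{t_k}|+o(h)$, and summing over $k$ gives
\[
1-\P(A)\le\int(1-\chi)\rho_T+\sum_{k=0}^{N-1}h\int|r_{t_k}|+o(1).
\]
As $r$ is continuous with compact support, the right-hand side tends to the left-hand side of \eqref{eq:R}. Thus $\P(A)\ge1-\delta$ for all large $N$.
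\end{proof}

The proof is now complete. The following remark matters only if the constants in (A8) are allowed to depend on $t$.

\begin{rem}\label{rem:unif}
Uniformity in (A8) was used only to verify \eqref{eq:flux} for $(q,w)$. But Proposition~\ref{prop:rej} also holds with \eqref{eq:flux} replaced by $\int_0^T\E_{\rho_t}[\|a\|]\,dt<\infty$, which for $(q,w)$ follows from (A6) alone.

To see this, carry out the same construction for a given $R$ and put $\psi(x)=\chi(2x)$. On the support of $\psi$ we have $\chi=1$ and $r=0$. So \eqref{eq:loss} and \eqref{eq:taylor} give
\[
\int\psi\,m_k=\int\psi\,K_km_{k+1}+o(h)=\E[\psi(X_k)\mathbf 1_{A_{k+1}}]+o(h).
\]
By \eqref{eq:euler}, $X_k-X_{k+1}=\sqrt h\,g(t_k)\xi_k+h\,a(X_{k+1},t_{k+1})+o(h)$ uniformly. Expanding $\psi$ at $X_{k+1}$ and using $m_{k+1}\le\rho_{t_{k+1}}$, we get
\[
\int\psi\,m_k\ge\int\psi\,m_{k+1}-h\int\Big|a\cdot\nabla\psi+\frac{g^2}{2}\Delta\psi\Big|\,\rho-o(h),
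\]
with the last integrand evaluated at time $t_{k+1}$. Since $\P(A)\ge\int\psi\,m_0$, summation gives $\liminf_{N}\P(A)\ge\int\psi\rho_T-O(1/R)$, which exceeds $1-\delta$ for large $R$.

Consequently, the decay and growth conditions in (A8) can be replaced in Theorem~\ref{thm:bd} by the finiteness of the second moments of $p_0$ and $q_0$.
\end{rem}

\end{document}
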